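# STILL AND MOVING PICTURES OF HIGH-DIMENSIONAL DATA

Claude

*Autonomous unpublished manuscript*

A distribution with bounded support in $\mathbb R^p$ is projected in $k$ random directions, which are not disclosed. If $k\le\sqrt p-2$, the law of the resulting picture need not determine the distribution up to rotation. If $k\ge15\sqrt{jp}$ it does, provided the regression of the data on some $j$ linear combinations spans $\mathbb R^p$. So the critical $k$ has order $\sqrt p$ for each fixed $j\ge2$; for $j=1$ it equals 2. When the directions move as Ornstein–Uhlenbeck processes, five scatter diagrams suffice. This needs no regression condition, and holds uniformly in $p$ for distributions on the unit ball.

*Key words and phrases.* Projection pursuit, random probabilities, Cramér–Wold theorem, identifiability, grand tour.

**1. Introduction.** Someone who inspects a data set through random projections is left with a collection of pictures. Diaconis and Freedman (1984) studied the law of such a picture, and found that for a wide class of data sets it concentrates near one Gaussian. Dümbgen and Zerial (2011) showed that their conditions are necessary, and Meckes (2011) gave quantitative versions. For other data sets the picture stays random, and its law carries information. In their last section, Diaconis and Freedman ask when this law converges. They also remark that one-dimensional projections govern those of dimension two and three, as happens in their models. Behind both points lies a basic question about the graphical method: can the data be recovered from the way their projections look?

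If the directions are recorded, the Cramér–Wold theorem says yes. If not, one can hope at most for recovery up to *rotation*, a word used here for any orthogonal map. This problem also arises in electron microscopy, and Panaretos (2009) treats planar projections of densities on $\mathbb R^3$. In general dimension, Balanov, Bendory and Edidin (2026) recover the rotation-invariant moments of order at most $k$ from $k$-dimensional projections. Assaad (2026a) recovers a polynomial up to rotation from its values at correlated Gaussian vectors, with a bound on their number that depends on the dimension. Gross (2020) and Assaad (2026b) prove reconstruction theorems for observations made along a process. These results leave open how many directions are needed when $p$ is large.

Let $\mu$ be a probability on $\mathbb R^p$, $p\ge2$. *All such probabilities are assumed to have bounded support.* For a data set $x_1,\dots,x_n$, the scaling of Diaconis and Freedman puts mass $1/n$ at each $x_i/\sqrt p$. Let $Z$ be a $p\times k$ matrix of independent standard normals. The *picture* $\theta(Z)$ is the image of $\mu$ under $x\mapsto Z^Tx$. It is a random probability on $\mathbb R^k$, and its law is denoted by $\pi_k(\mu)$. Say that $\pi_k$ *determines* $\mu$ if every $\mu'$ on $\mathbb R^p$ with $\pi_k(\mu')=\pi_k(\mu)$ is a rotation of $\mu$.

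For a subspace $E$, let $R(E)$ be the smallest subspace which almost surely contains the regression $\mathbb E(x\mid P_Ex)$. Here $x$ has law $\mu$ and $P_E$ is orthogonal projection; compare Li (1991). The *index* of $\mu$ is the least dimension of an $E$ with $R(E)=\mathbb R^p$. It is at most $p$ when the support spans $\mathbb R^p$, and is 1 if the support is also finite.

THEOREM 1.1.

(a) *If $\mu$ has index $1$, then $\pi_2$ determines $\mu$.*

(b) *If $\mu$ has index at most $j$, where $2\le j\le p$, and $k\ge15\sqrt{jp}$, then $\pi_k$ determines $\mu$.*

THEOREM 1.2.

(a) *For each $p\ge2$, some $\mu$ of index $1$ is not determined by $\pi_1$.*

(b) *If $k\ge1$ and $p\ge(k+1)(k+2)$, there are $\mu,\mu'$ on $\mathbb R^p$, of index at most $2$, with $\pi_k(\mu)=\pi_k(\mu')$ and $\pi_{k+1}(\mu)\ne\pi_{k+1}(\mu')$.*

The required dimension therefore jumps from 2 to order $\sqrt p$ when index 2 is allowed. Also, there is no $k$ for which $k$-dimensional pictures always govern those of dimension $k+1$. The square root in Theorem 1.1 comes from the following Cramér–Wold theorem for random polynomials, in which neither $p$ nor the degree matters.

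THEOREM 1.3. *Let $\mathcal X$ be a semialgebraic set of polynomial maps $\mathbb R^p\to\mathbb R^q$ of bounded degree, with dimension at most $D$, where $D\ge1$. Let $f,f'$ be random elements of $\mathcal X$, and let $k\ge5\sqrt D+3$. If $f\circ B$ and $f'\circ B$ have the same law for each fixed $p\times k$ matrix $B$, then $f$ and $f'$ have the same law.*

The order $\sqrt D$ is right. Take $f$ and $f'$ uniform on the two components of $O(r)$, so that $D=r(r-1)/2$. The hypothesis on laws then holds with $k=r-1$.

In a grand tour (Asimov, 1985) the picture moves, and this changes the answer. Let $\zeta_0(t),\dots,\zeta_5(t)$ be independent stationary Ornstein–Uhlenbeck processes in $\mathbb R^p$, with covariance $e^{-|s-t|}I$. The *tour* of $\mu$ shows at time $t$ five scatter diagrams: the images of $\mu$ under
$$x\mapsto(\zeta_0(t)\cdot x,\ \zeta_a(t)\cdot x),\qquad a=1,\dots,5.$$
The directions are hidden, and the points carry no labels. Two sequences of tours *merge* if, for each finite set of times, the Prokhorov distance between their laws at those times tends to 0.

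Distributions, possibly in different dimensions, will be compared by
$$(1.1)\qquad \rho(\mu,\mu')=\inf\ \mathbb E\Big\{|x_1\cdot x_2-x_1'\cdot x_2'|+\big|\,\|x_1\|^2-\|x_1'\|^2\big|\Big\}.$$
Here $(x_1,x_1')$ and $(x_2,x_2')$ are independent draws from a coupling of $\mu$ and $\mu'$, and the infimum is over couplings. This is a distance of Gromov–Wasserstein type (Mémoli, 2011). On a fixed $\mathbb R^p$ it vanishes just when $\mu'$ is a rotation of $\mu$.

THEOREM 1.4. *Let $\mu_\nu,\mu_\nu'$ be probabilities on Euclidean unit balls of arbitrary dimensions. Their tours merge as $\nu\to\infty$ if and only if $\rho(\mu_\nu,\mu_\nu')\to0$.*

Section 2 proves Theorems 1.1 and 1.3. Section 3 proves Theorem 1.2, and shows that one moving histogram does not suffice in Theorem 1.4. That theorem is proved in Section 4.

**2. Proofs of Theorems 1.1 and 1.3.** We use standard facts from Bochnak, Coste and Roy (1998). A semialgebraic set is a finite disjoint union of connected semialgebraic analytic manifolds, here called *pieces*. Semialgebraic maps do not raise dimension, and they preserve it when their fibers are finite.

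For a polynomial map $f$ and a $p\times m$ matrix $B$, put
$$J_Bf=(f\circ B,\ (\nabla f)\circ B).$$
The first lemma is of the kind supplied by generic initial ideals (Galligo, 1974). Its bound resembles the one for quadratic maps in Barvinok (1995).

LEMMA 2.1. *Let $W$ be a linear space of polynomial maps, with $\dim W<m(m+1)/2$. Then $J_B$ is injective on $W$ for almost every $B$.*

PROOF. We may assume $m<p$. Injectivity is a Zariski open condition, so suppose it fails for all $B$. For an $m$-dimensional subspace $E$, let $W_r(E)$ consist of the members of $W$ whose derivatives of order less than $r$ vanish on $E$. Let $r$ be the largest integer with $W_r(E)\ne0$ for all $E$. Then $r\ge2$.

Choose $E$ generic, so that $W_{r+1}(E)=0$ and $\dim W_r$ is constant near $E$. Take coordinates $(x,y)$ with $E=\{y=0\}$, and a nonzero $g_0\in W_r(E)$. Its part $h$ of degree $r$ in $y$ is nonzero. So $\partial_v^2h\ne0$ for some direction $v$ in the $y$ variables.

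Let $\ell(x)$ be a linear form. Since $\dim W_r$ is locally constant, $g_0$ extends to a smooth curve $g_s\in W_r(\{y=s\ell(x)v\})$. Thus
$$g_s(x,y)=h_s(x,\ y-s\ell(x)v),$$
where $h_s$ has no terms of degree less than $r$ in its second argument. The second derivative of $g_s$ at $s=0$ belongs to $W$. Its part of degree $r-2$ in $y$ is $\ell(x)^2\partial_v^2h$. As $\ell$ varies, these parts span a space of dimension $m(m+1)/2$, a contradiction. □

LEMMA 2.2. *Let $\mathcal X$ be a semialgebraic set of polynomial maps, of dimension $e<m(m+1)/2$. There are a $p\times m$ matrix $B$ and a vector $b$ such that, with $Jf=(J_Bf,f(b))$, the set*
$$\{f\in\mathcal X: Jf=Jg\text{ for some other }g\in\mathcal X\}$$
*has dimension less than $e$. If $e=0$, it is empty.*

PROOF. Pick one tangent space from each $e$-dimensional piece, and choose $B$ so that $J_B$ is injective on all of them. Let $\mathcal X_0$ consist of the smaller pieces, together with the points where $J_B$ is not an immersion. By analyticity, $\dim\mathcal X_0<e$. On $\mathcal X\setminus\mathcal X_0$ the map $J_B$ has finite fibers. Hence $\mathcal X_1=\mathcal X\cap J_B^{-1}(J_B\mathcal X_0)$ also has dimension less than $e$.

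The pairs $f\ne g$ in $\mathcal X\setminus\mathcal X_1$ with $J_Bf=J_Bg$ form a set of dimension at most $e$. Pick one pair from each of its pieces, and choose $b$ with $f(b)\ne g(b)$ for these pairs. By analyticity again, the pairs with $f(b)=g(b)$ form a set of dimension less than $e$. □

LEMMA 2.3. *Let $L,L'$ be random matrices with $p$ columns, lying in a semialgebraic set $\mathcal L$ of dimension at most $D$. Let $w,w'$ be random vectors, and $s=\lfloor\sqrt D\rfloor$. Suppose $(w,LC)$ and $(w',L'C)$ have the same law for every $C$ with $3s+1$ columns. Then $(w,L)$ and $(w',L')$ have the same law.*

PROOF. Fix $L_0\in\mathcal L$. Consider the pairs $(M,C_1)$, where $M\in\mathcal L$ and $C_1$ has $s+1$ columns, such that
$$(M-L_0)C_1=0,\qquad \operatorname{rank}(M-L_0)>s.$$
They form a set of dimension at most $D+p(s+1)-(s+1)^2<p(s+1)$. So for almost every $C_1$, each $M\in\mathcal L$ with $MC_1=L_0C_1$ has $\operatorname{rank}(M-L_0)\le s$. By Fubini's theorem, one $C_1$ works for almost every $L_0$ under both laws.

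Condition on a common value of $(w,LC_1)$ and $(w',L'C_1)$. For almost every value, the conditional laws of $LC$ and $L'C$ agree for all rational $C$ with $2s$ columns, and so for all such $C$. Subtract a suitable fixed $L_0$ from both matrices. This reduces the problem to matrices of rank at most $s$, with $2s$ columns available.

By Fubini's theorem again, some $C_2$ with $s$ columns has the property that, almost surely, $LC_2$ has the same column space as $L$, and likewise for $L'$. Condition on a common value of $LC_2$ and $L'C_2$. Both column spaces now have a fixed orthonormal basis $u_1,\dots,u_r$, with $r\le s$. For any matrix $T$,
$$\operatorname{tr}(T^TL)=\textstyle\sum_i u_i\cdot L(T^Tu_i).$$
The right side uses only the $s$ columns that remain. So the conditional characteristic functions of $L$ and $L'$ agree. □

PROOF OF THEOREM 1.3. Suppose the laws differ. Replace them by the normalized positive and negative parts of their difference. These still satisfy the hypothesis, and are mutually singular. Take $\mathcal X$ of least dimension among semialgebraic sets carrying both.

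Apply Lemma 2.2 with $m=\lceil\sqrt{2D}\,\rceil$. Write $Jf=(w,L)$, where $w=(f\circ B,f(b))$ and $L$ is the linear map $v\mapsto(\partial_vf)\circ B$. The polynomial $f\circ(B,b,C)$ determines $(w,LC)$. Also
$$m+1+(3\lfloor\sqrt D\rfloor+1)\le5\sqrt D+3.$$
By Lemma 2.3, $Jf$ and $Jf'$ have the same law. So the laws of $f$ and $f'$ agree off the exceptional set of Lemma 2.2. Being mutually singular, both are carried by that set. This contradicts the choice of $\mathcal X$. □

For Theorem 1.1, introduce the moment polynomials
$$F_d(\xi)=\int(\xi\cdot x)^d\,\mu(dx),\qquad F=(F_1,F_2,\dots).$$
Because the support is bounded, $\theta(Z)$ and $F\circ Z$ determine each other. Further, $\mathbb E(v\cdot x\mid P_Ex)=0$ just when $v\cdot x$ is orthogonal to every power of $\xi\cdot x$, for $\xi\in E$. Therefore
$$(2.1)\qquad R(E)=\operatorname{span}\{\nabla F_d(\xi):\xi\in E,\ d\ge1\}.$$
Primes will mark the objects belonging to $\mu'$.

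PROOF OF THEOREM 1.1(b). The unknown rotation has about $p^2/2$ parameters. The plan is to use $j$ of the directions to build a coordinate system with only $jp$ parameters.

By (2.1), there are degrees $d_i$ and vectors $t_i\in\mathbb R^j$, $i=1,\dots,p$, such that the matrix $A(X)$ with rows $\nabla F_{d_i}(Xt_i)$ is invertible for some $p\times j$ matrix $X$. It is then invertible for almost all $X$. Define $A'$ from $F'$, with the same $d_i,t_i$.

Let $m=\lceil5\sqrt{jp}+3\rceil$. Then $j+2m\le15\sqrt{jp}$, so we may take $Z=(X,Y_1,Y_2)$, with blocks of $j$, $m$ and $m$ columns. Write $A=A(X)$ and $\Sigma=AA^T$. The entries of $AY_1$ and $AY_2$ are partial derivatives of $F\circ Z$, so they can be read from the picture.

Let $\psi$ be a bounded nonnegative function of $(AY_2,F\circ Y_2)$. For any $p\times m$ matrix $T$,
$$\mathbb E\{\psi\exp(\sqrt{-1}\operatorname{tr}T^TAY_1)\}=\mathbb E\{\psi\exp(-\tfrac12\operatorname{tr}T^T\Sigma T)\}.$$
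The left side is the same for $\mu$ and $\mu'$. Taking $T=BC$, with $C$ square, gives the Laplace transform of $B^T\Sigma B$ under the weight $\psi$. So the weighted laws of $B^T\Sigma B$ and $B^T\Sigma'B$ agree for every $p\times m$ matrix $B$. The quadratic forms $\Sigma,\Sigma'$ lie in a semialgebraic set of dimension at most $jp$. By Theorem 1.3, their weighted laws agree. As $\psi$ was arbitrary,
$$(2.2)\qquad(\Sigma,\,AY_2,\,F\circ Y_2)\ \text{ has the law of }\ (\Sigma',\,A'Y_2,\,F'\circ Y_2).$$
In particular, $A'$ is almost surely invertible.

Now $O=\Sigma^{-1/2}A$ is orthogonal, and $G=OY_2$ is standard normal and independent of $X$. Fix $d$, and put $f=(F_1,\dots,F_d)\circ O^T$. The pair $(G,f\circ G)$ is a function of the triple in (2.2), so it has the law of $(G',f'\circ G')$. By independence, $f\circ B$ and $f'\circ B$ have the same law for almost all $B$. By continuity this holds for all $B$.

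Both $f$ and $f'$ are semialgebraic functions of $jp$ variables. A second use of Theorem 1.3 shows that they have the same law. So some rotation carries $(F_1,\dots,F_d)$ to $(F_1',\dots,F_d')$. By compactness of $O(p)$, one rotation does this for every $d$. □

PROOF OF THEOREM 1.1(a). This is a form of the method of common lines (van Heel, 1987). Choose $d_1,\dots,d_p$ so that the Jacobian matrix $A$ of $G=(F_{d_1},\dots,F_{d_p})$ is invertible almost everywhere. Let $Z=(x,y)$. Then $G(x)$ has a density, so $G'(x)$ has one too. By Sard's theorem, $A'$ is invertible somewhere, and hence almost everywhere.

Condition on a common regular value of $G(x)$ and $G'(x)$. In each model only finitely many $x$ are then possible. The conditional law of $(A(x)y,F(y))$, which can be read from the picture, is a finite mixture of laws of the form
$$(u,\ F(A_i^{-1}u)),\qquad u\sim N(0,A_iA_i^T).$$
Distinct polynomial maps agree only on a null set, and distinct normal densities are linearly independent. So the two mixtures share a component:
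$$F\circ A_i^{-1}=F'\circ (A_l')^{-1},\qquad A_iA_i^T=A_l'(A_l')^T.$$
Then $U=(A_l')^{-1}A_i$ is orthogonal, and $F=F'\circ U$. □

**3. Examples with the same pictures.** The examples start from lists of polynomials. A lemma turns these into distributions.

LEMMA 3.1. *Let $(P_i)$ and $(P_i')$ be finite lists of homogeneous polynomials on $\mathbb R^p$, with matching positive degrees. There are $\mu,\mu'$ on the unit ball with the following properties.*

(a) *The picture $\theta(Z)$ and the list $(Z^TZ,\ P_i\circ Z)$ determine each other. The same rules connect $\theta'(Z)$ with $(Z^TZ,\ P_i'\circ Z)$.*

(b) *$R(E)$ contains $\xi$ and $\nabla P_i(\xi)$ for all nonzero $\xi\in E$, and likewise for $\mu'$.*

(c) *$\mu'$ is a rotation of $\mu$ only if one rotation carries every $P_i$ to $P_i'$.*

PROOF. Let $P=\sum\|\xi\|^{2n_i}P_i$, with the $n_i$ chosen so that the terms have distinct degrees, all at least 3. Let $\varphi_0$ be the uniform density on the ball, and $\varphi_1$ a smooth radial density supported inside it. For small $\varepsilon>0$, the function $\varphi_0+\varepsilon P(-\partial)\varphi_1$ is a probability density. Its moment generating function is
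$$L=L_0+\varepsilon PL_1,$$
where $L_0,L_1$ are power series in $\|\xi\|^2$ with constant term 1. So each $F_d$ is a polynomial in $\|\xi\|^2$ and the $P_i$.

Conversely, $F_2$ is a positive multiple of $\|\xi\|^2$. Each $\|\xi\|^{2n_i}P_i$ is a homogeneous part of $(L-L_0)/(\varepsilon L_1)$, and so is a polynomial in the $F_d$. Use the same $n_i$ and $\varepsilon$ for the second list. All three claims follow, the second by (2.1). □

EXAMPLE 3.1. *A hidden orientation.* Let $r=k+1$ and $p\ge r(r+1)$. Write $\xi=(y,M,w)$, where $y\in\mathbb R^r$, $M$ is an $r\times r$ matrix, and $w$ holds the remaining coordinates. Both lists contain the entries of
$$y,\qquad w,\qquad My,\qquad MM^T.$$
The first list ends with $\det M$, and the second with $-\det M$. The resulting $\mu,\mu'$ satisfy Theorem 1.2(b).

PROOF. Let $Z$ have columns $(y_a,M_a,w_a)$, $a=1,\dots,k$. Since $k<r$, there is a reflection $Q$ of $\mathbb R^r$ fixing every $y_a$. Choose it as a measurable function of the $y_a$, and replace each $M_a$ by $M_aQ$. This preserves the law of $Z$ and the matrix $Z^TZ$. At every linear combination of the columns it preserves $y$, $w$, $My$ and $MM^T$, and reverses the sign of $\det M$. Hence $\pi_k(\mu)=\pi_k(\mu')$.

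With $r$ columns, the picture gives each $y_a$ and each $M_1y_a+M_ay_1$. So it gives
$$T=\pm\det M_1\cdot\det(y_1,\dots,y_r)\cdot\det(M_1y_a+M_ay_1)_{a=1}^r,$$
where the sign is that of the list. Integrate out $M_2,\dots,M_r$ first. The last determinant becomes $2\det M_1\det(y_1,\dots,y_r)$. Thus $\mathbb ET=\pm2(r!)^2$, and $\pi_r(\mu)\ne\pi_r(\mu')$.

For the index, let $E$ be spanned by $(0,I,0)$ and $(0,\Lambda,0)$, with $\Lambda$ diagonal and its entries distinct. Then $R(E)$ contains all $y$ and $w$ directions. From $MM^T$, it contains $(0,S,0)$ and $(0,S\Lambda,0)$ for every symmetric $S$. The skew part of $S\Lambda$ is arbitrary, so $R(E)=\mathbb R^p$. □

EXAMPLE 3.2. *Histograms.* Let $(\varrho,\phi)$ be polar coordinates for $(\xi_1,\xi_2)$. Both lists contain $\xi_3,\dots,\xi_p$. The first ends with $\varrho^4\cos2\phi$, and the second with $\varrho^4\cos4\phi$. For Gaussian $\xi$, the angle is uniform and independent of the rest, so $\pi_1(\mu)=\pi_1(\mu')$. No rotation carries one list to the other. Both indices are 1, by Lemma 3.1(b). This proves Theorem 1.2(a).

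EXAMPLE 3.3. *A moving histogram.* This uses a Clifford system, as in Ferus, Karcher and Münzner (1981). There are five anticommuting symmetric orthogonal $8\times8$ matrices $Q_i$ whose product is $I$. Let $P_i=\xi\cdot Q_i\xi$ and $P_i'=-P_i$. The product of the $-Q_i$ is $-I$, so no rotation carries one list to the other. However,
$$\Delta P_i=0,\qquad \xi\cdot\nabla P_i=2P_i,\qquad\nabla P_i\cdot\nabla P_l=4\delta_{il}\|\xi\|^2,$$
and the $P_i'$ obey the same relations. So the Ornstein–Uhlenbeck generator preserves the polynomials in $\|\xi\|^2$ and the $P_i$, and acts by the same formulas for both lists. All joint moments along $\zeta_0(t)$ therefore agree. Quadratic forms in normal variables have laws determined by their moments. Hence the histograms of $\mu$ and $\mu'$ in the moving direction $\zeta_0(t)$ have the same law as processes.

**4. Proof of Theorem 1.4.** The proof has an algebraic part and a probabilistic part. For the first, a *system* is a finite-dimensional Euclidean space $V$ with a countable list of homogeneous polynomials $F_\alpha$, of prescribed positive degrees. An *isomorphism* is a linear isometry onto another system which matches the lists.

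If $F_\alpha$ has degree $d$, define the vector $F_\alpha[v_1,\dots,v_{d-1}]$ by
$$F_\alpha[v_1,\dots,v_{d-1}]\cdot u=\partial_{v_1}\cdots\partial_{v_{d-1}}F_\alpha(u).$$
A *term* is an expression built from variables $z_1,\dots,z_5$ by these operations. For $Z\in V^5$, let $S(Z)$ be the span of the values $\tau(Z)$ of all terms. Then
$$(4.1)\qquad\nabla F_\alpha(s)\in S(Z)\quad\text{for all }s\in S(Z).$$
Regard $S(Z)$ as a system, by restriction. The *type* of $Z$ is the array of inner products $\sigma(Z)\cdot\tau(Z)$. Two tuples have the same type just when some isomorphism of $S(Z)$ onto $S(Z')$ carries $Z$ to $Z'$.

PROPOSITION 4.1. *If the type of five independent standard normal vectors has the same law in two systems, the systems are isomorphic.*

Call $Z$ *regular* if $\dim S(Z)$ is maximal. Regular tuples form a nonempty Zariski open set. Their spaces $S(Z)$ behave like the generalized sections of Gorodski, Olmos and Tojeiro (2004), although no group action on $V$ is given.

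LEMMA 4.1. *If $Z$ and $Y$ are regular, there is an isomorphism $\lambda:S(Z)\to S(Y)$ with $\|\lambda^{-1}y_a-z_a\|\le\|y_a-z_a\|$ for each $a$.*

PROOF. Let $Z_t=(1-t)Z+tY$. Except at finitely many $t$, the orthogonal projection $\Pi_t$ onto $S(Z_t)$ is a rational function of $t$. Being bounded, this function extends smoothly to $[0,1]$. By regularity, it has the right values at 0 and 1. By continuity, its range $S_t$ always contains $Z_t$ and satisfies (4.1).

Solve $\dot s=\dot\Pi_ts$ with $s(0)\in S_0$. Since $\Pi_t\dot\Pi_t\Pi_t=0$, we have $s(t)\in S_t$ and $\dot s(t)\perp S_t$. So $\|s(t)\|$ is constant, and by (4.1) so is $F_\alpha(s(t))$. The solution maps $\lambda_t:S_0\to S_t$ are therefore isomorphisms. The range of $\dot\lambda_t$ is orthogonal to $S_t$, so the derivative of $\lambda_t^*Z_t$ is $\lambda_t^*(Y-Z)$. Integrate this. □

LEMMA 4.2. *Let $N$ be the automorphism group of a system $S$. There is an open dense $N$-invariant set of $X\in S^4$ with the following property. Let $H$ be the subgroup fixing $X$. If all $H$-invariant linear and quadratic forms agree at $s$ and $s'$, then $F_\alpha(s)=F_\alpha(s')$ for all $\alpha$.*

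PROOF. We use the trace argument of Andreev, Vinberg and Èlashvili (1967). The group $N$ is compact. For a simple ideal $\mathfrak g$ of its Lie algebra, define $l$ by
$$\operatorname{tr}_SA^2=l\operatorname{tr}(\operatorname{ad}A)^2,\qquad A\in\mathfrak g,$$
and call $\mathfrak gS$ the *block* of $\mathfrak g$. The number $l$ is additive over direct sums and unchanged by complexification. Their table of irreducible representations with $l<1$ shows that, if $l\le1/3$, the action on the block is one of the following.

(i) $\mathfrak{so}(n)$, $\mathfrak{su}(n)$ or $\mathfrak{sp}(n)$ acts on the left on $n\times q$ matrices over $\mathbb K=\mathbb R$, $\mathbb C$ or $\mathbb H$. Here $l=q/(n-2)$, $q/n$ or $q/(n+1)$, so $n\ge2q$.

(ii) $\mathfrak f_4$ acts on the traceless Hermitian $3\times3$ octonion matrices.

(iii) $\mathfrak g_2$ acts on $\mathbb R^7$, or $\mathfrak{spin}(7)$ on $\mathbb R^8$, or $\mathfrak{spin}(9)$ on $\mathbb R^{16}$, or $\mathfrak{spin}(8)$ on two inequivalent copies of $\mathbb R^8$.

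Any rotation preserving the orbits of $N$ belongs to $N$. In case (iii), the group is transitive on a sphere, or on a product of two spheres. So $N$ contains the corresponding orthogonal groups, and $\mathfrak g$ is not an ideal. Thus (iii) cannot occur. For the same reason, $q=1$ in (i) forces $\mathbb K=\mathbb R$.

The skew operators on a block which commute with $\mathfrak g$ are right multiplications by skew-Hermitian matrices in case (i), and are zero in case (ii). They form an algebra of smaller dimension than $\mathfrak g$. So two of these ideals cannot each act on the other's block, and the blocks are orthogonal.

Let $B_1,\dots,B_r$ be the blocks of kind (i), and $B_0$ the orthogonal complement of their sum. Put
$$\Phi(s)=(s_0,\ s_1^*s_1,\dots,s_r^*s_r)\ \in\ R=B_0\oplus J_1\oplus\cdots\oplus J_r,$$
where $J_i$ is the relevant space of Hermitian matrices. Since $n>q$, points with the same value of $\Phi$ lie in one $N$-orbit. The group $N$ permutes the blocks, so it acts linearly on $R$ with $\Phi$ equivariant. It is enough to show that, for almost every $X=(x_1,\dots,x_4)$, the group $H$ acts trivially on $R$. This condition is invariant and semialgebraic, so it will then hold on an open dense invariant set.

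Let $A$ in the Lie algebra annihilate generic $x_1,x_2,x_3$. We show that $A$ acts trivially on $R$. Its components of kind (i) do so automatically.

Its components of kind (ii) vanish. By semicontinuity, it suffices to find one triple with trivial stabilizer in $F_4$. A diagonal matrix with distinct entries leaves $\mathrm{Spin}(8)$. A matrix with off-diagonal entries $1,1,i$ leaves the octonion automorphisms fixing $i$. A third matrix, whose entries together with $i$ generate the octonions, leaves only the identity.

What remains is the component $A_1$ in the sum $\mathfrak b$ of the center and the simple ideals with $l>1/3$. On $B_i$ it is right multiplication by a matrix which commutes with the four products $x_a^*x_b$, $a,b\le2$, formed in that block. Since $n\ge2q$, these are the blocks of a generic positive definite $2q\times2q$ matrix. They generate the real algebra of all $q\times q$ matrices over $\mathbb K$. For an instance, let the diagonal blocks be real symmetric matrices generating all real matrices, and put small multiples of generators of $\mathbb K$ in the off-diagonal block.

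So $A_1$ lies in the ideal $\mathfrak b_0\subset\mathfrak b$ which acts on each $B_i$, $i\ge1$, by central matrices. This ideal is the Lie algebra of a compact group, and acts trivially on the $J_i$. Its simple ideals act only on $B_0$.

At a generic point of $B_0^3$, the isotropy algebra $\mathfrak h\subset\mathfrak b_0$ acts trivially on the normal space to the orbit. This is the principal orbit theorem (Bredon, 1972, Chapter IV). The tangent space is $\mathfrak b_0/\mathfrak h$, and $A_1\in\mathfrak h$. Hence
$$-3\operatorname{tr}_{B_0}A_1^2\le-\operatorname{tr}(\operatorname{ad}A_1)^2.$$
Both sides split into nonnegative contributions from the center and the simple ideals. The center contributes nothing on the right, and each simple ideal has $3l>1$. So $A_1$ vanishes on $B_0$.

The stabilizer of $x_1,x_2,x_3$ thus acts on $R$ through a finite group. Each nonidentity element fixes a proper subspace. Since $\Phi$ is polynomial and its image spans $R$, almost every $\Phi(x_4)$ avoids these subspaces. □

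PROOF OF PROPOSITION 4.1. By Lemma 4.1 and the hypothesis, the spaces $S(Z)$ of regular tuples in $V$ and $V'$ are all isomorphic to one system $S$. The type of a regular tuple amounts to an orbit of $N$ in $S^5$.

Write $Z=(X,\xi)$ with $X\in V^4$. Let $\bar X\in S^4$ represent the orbit of the first four vectors. By Lemma 4.1, this orbit does not depend on $\xi$, and is continuous in $Z$. Regular tuples inside a single $S(Z)$ give a dense set of orbits. So with positive probability $\bar X$ lies in the set of Lemma 4.2. All choices here and below can be made semialgebraically, hence measurably.

Fix $X$, and let $H$ be the stabilizer of $\bar X$. Let $\mathcal I$ be the set of isomorphisms $\iota:S\to S(X,\xi)$ with $(X,\xi)$ regular and $\iota\bar X=X$. Their ranges cover almost all of $V$. For $\iota,\kappa\in\mathcal I$ and $s,s'\in S$, we claim that
$$(4.2)\qquad\iota s\cdot\kappa s'\le\max_{h\in H}\ s\cdot hs'.$$
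For generic $s,s'$, apply Lemma 4.1 to $(X,\iota s)$ and $(X,\kappa s')$. Then $h=\iota^{-1}\lambda^{-1}\kappa$ is in $H$, and $\|hs'-s\|\le\|\kappa s'-\iota s\|$. This gives (4.2), and continuity extends it to all $s,s'$.

By (4.2), all members of $\mathcal I$ agree on the space $S^H$ of vectors fixed by $H$. Also $\iota U\perp\kappa U^\perp$ for every $H$-invariant subspace $U$. So $\iota^*\kappa$ commutes with the algebra $\mathcal C$ generated by the orthogonal projections onto such subspaces. This algebra contains every symmetric operator commuting with $H$. The formula
$$\gamma(c)\,\iota s=\iota\,cs,\qquad c\in\mathcal C,$$
now defines a $*$-representation of $\mathcal C$ on $V$. It is consistent because $\iota cs\cdot\kappa s'=\iota s\cdot\kappa c^*s'$ and the ranges span $V$.

Let $e_1,e_2,\dots$ be the minimal central projections of $\mathcal C$. The ranks $m_i$ of the $\gamma(e_i)$ determine $\gamma$ up to orthogonal equivalence. Given $X$, the variables
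$$\|e_i\iota^{-1}\xi\|^2=\|\gamma(e_i)\xi\|^2$$
are independent chi-squares with $m_i$ degrees of freedom. The left sides are functions of the type of $Z$. Given $\bar X$, their joint Laplace transform is a finite mixture of the linearly independent functions $\prod(1+2t_i)^{-m_i/2}$. So $(\bar X,m_1,m_2,\dots)$ has the same law in both systems.

We may therefore choose $X\in V^4$ and $X'\in(V')^4$ with the same ranks and the same $\bar X$, lying in the set of Lemma 4.2. Let $g:V\to V'$ be an isometry intertwining $\gamma$ and $\gamma'$. The projection onto $S^H$ is central in $\mathcal C$, so we can take $g=\iota'\iota^{-1}$ on $\iota S^H$.

For almost every $\xi$, write $\xi=\iota s$ and $g\xi=\iota's'$. Then $s,s'$ have the same projection on $S^H$, and $s\cdot cs=s'\cdot cs'$ for all $c\in\mathcal C$. By Lemma 4.2, $F_\alpha(\xi)=F_\alpha'(g\xi)$. □

The probabilistic part begins by completing the class of distributions, in the manner of Dovbysh and Sudakov (1982). The set
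$$\{(h,w)\in\ell^2\times[0,1]:\|h\|^2\le w\}$$
is compact under coordinatewise convergence. Let $\mathcal M$ consist of the probabilities $\eta$ on this set for which $C=\int hh^Td\eta$ is diagonal with nonincreasing entries. Then $\mathcal M$ is weakly compact. A probability $\mu$ on a unit ball gives a member of $\mathcal M$: take the law of $(x,\|x\|^2)$, with $x$ written in principal axes.

Define $\rho$ on $\mathcal M$ by (1.1), with $h_1\cdot h_2$ for the inner product and $w$ for the squared length. Put $v=w-\|h\|^2$. To define the tour of $\eta$, give each $\zeta_a(t)$ infinitely many independent coordinates. The $a$th diagram is the mixture over $\eta$ of the normal laws with mean $(\zeta_0(t)\cdot h,\zeta_a(t)\cdot h)$ and covariance $vI$. These definitions extend the earlier ones.

LEMMA 4.3. *On $\mathcal M$, the pseudometric $\rho$ and the finite-dimensional laws of the tour are continuous. If $\rho(\eta,\eta')=0$, the two tours have the same law.*

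PROOF. The entries $\lambda_n$ of $C$ have sum at most 1. So for independent draws,
$$\mathbb E\Big(\sum_{n>K}h_{1n}h_{2n}\Big)^2=\sum_{n>K}\lambda_n^2\le1/K.$$
If $\eta_\nu\to\eta$, this bound and a Skorokhod coupling give $\rho(\eta_\nu,\eta)\to0$.

For independent draws from $\eta$, put $G_{ii}=w_i$, and $G_{il}=h_i\cdot h_l$ for $i\ne l$. The law of this array is continuous for $\rho$. Take a product of values of the characteristic functions of diagrams, at any times. Its expectation is $\mathbb E\exp(-\frac12\sum c_{il}G_{il})$, with constants $c_{il}$ not depending on $\eta$. Such expectations determine the joint law of the diagrams. The laws are tight, since each diagram has expected second moment at most 2. Both remaining claims follow. □

PROOF OF THEOREM 1.4. By Lemma 4.3 and compactness, it is enough to show that $\rho(\eta,\eta')=0$ whenever $\eta,\eta'\in\mathcal M$ have tours with the same law. Couple the driving processes $\zeta,\zeta'$ so that the tours agree at all rational times.

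Let $f,f'$ lie in finite sums of Wiener chaoses. Write $f\sim f'$ if $f(\zeta(t))=f'(\zeta'(t))$ almost surely for every rational $t$. This relation respects linear combinations, and $L^2$ limits of bounded degree. It also respects
$$\Gamma(f,g)=\nabla f\cdot\nabla g.$$
Indeed, $f(\zeta(t))$ and $g(\zeta(t))$ have quadratic covariation $2\int\Gamma(f,g)\,dt$. This is Itô's formula for polynomials in finitely many coordinates, and extends by $L^2$ approximation. Covariation is a limit in probability along rational partitions, so it is the same in the two models. The integrand is continuous in $L^2$, so it is the same too. Algebras closed under such gradient products are studied by Mendes and Radeschi (2020).

Call an expression *matched* if it stands in this relation to the same expression formed from $\eta'$. Write $u=\zeta_0$ and $z_a=\zeta_a$. The cross moments $z_a\cdot Cu$ of the diagrams are matched. So are the horizontal moments
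$$m_d=\int\mathbb E_\omega(u\cdot h+\sqrt v\,\omega)^d\,d\eta,\qquad\omega\sim N(0,1).$$
Repeated use of $\Gamma(m_2,\cdot)$ shows that $u\cdot C^nu$ and $z_a\cdot C^nu$ are matched for $n\ge2$.

Fix $\lambda>0$, not an eigenvalue of $C$ or $C'$. Let $P$ be the spectral projection of $C$ for $(\lambda,\infty)$; it has finite rank. Approximate $x^{-2}1\{x>\lambda\}$ by polynomials, uniformly on both spectra. It follows that $\|Pu\|^2$ and $Pz_a\cdot Pu$ are matched. Now $\frac12\Gamma(\|Pu\|^2,\cdot)$ is the Euler operator in $Pu$. By interpolation, *the part of a matched expression which has a given degree in $Pu$ is matched.*

Let $Q$ be the corresponding projection for a smaller threshold. Take the part of $m_{d+2i}$ which has degree $d$ in $Qu$ and degree $d$ in $Pu$. It is
$$\binom{d+2i}{d}\int(Pu\cdot h)^d\ \mathbb E_\omega\big(u\cdot(h-Qh)+\sqrt v\,\omega\big)^{2i}\,d\eta.$$
As the smaller threshold falls to 0, we have $Qh\to h$ for $\eta$-almost every $h$. Passing to the $L^2$ limit shows that
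$$F_{d,i}(Pu)=\int(Pu\cdot h)^d\,v^i\,d\eta$$
is matched, for all $d,i\ge0$.

Let $V$ be the range of $P$, made into a system by the $F_{d,i}$ with $d\ge1$. Replace $u,z_a$ by their projections on $V$. Suppose $\tau(Z)\cdot u$ is matched, and so is a polynomial $g(Z,u)$ which is homogeneous of degree $e$ in $u$. Then $\Gamma(\tau(Z)\cdot u,\,g)$ has two parts, of degrees $e-1$ and $e+1$ in $u$. The first is the derivative of $g$ with respect to $u$ in direction $\tau(Z)$. So this derivative is matched.

Start from $z_a\cdot u$, and differentiate the $F_{d,i}(u)$ repeatedly. By induction, $\tau(Z)\cdot u$ is matched for every term $\tau$. One more derivative shows that each $\sigma(Z)\cdot\tau(Z)$ is matched. So $Z$ and $Z'$ have the same type almost surely.

Proposition 4.1 gives an isomorphism $g:V\to V'$. Hence the bounded vectors $(gPh,v)$ and $(P'h',v')$ have the same moments, and so the same law. Couple $\eta$ and $\eta'$ to make these vectors equal. Then
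$$\rho(\eta,\eta')\le2\,\mathbb E\|h-Ph\|+2\,\mathbb E\|h'-P'h'\|.$$
The right side tends to 0 with $\lambda$. □

**5. Final remarks.**

REMARK 1. For $k\le p$, Theorems 1.1 and 1.2 also hold for uniformly distributed orthonormal frames. Such a frame is $Z(Z^TZ)^{-1/2}$, which is independent of $Z^TZ$. So equality of laws for frames implies equality for Gaussian directions. In the other direction, the couplings in Examples 3.1 and 3.2 preserve $Z^TZ$.

REMARK 2. The results bear on the convergence question of Diaconis and Freedman. Take data sets which approximate $\mu$ and $\mu'$ of Example 3.1 alternately, padded with zero coordinates so that the dimension grows. Then $\pi_k$ converges and $\pi_{k+1}$ does not. Thus no fixed dimension of still picture controls the others, even for finite data sets.

For distributions on unit balls, convergence in law of the tour does imply convergence of every $\pi_k$. Indeed, any two limit points in $\mathcal M$ are then at $\rho$-distance zero, and the proof of Lemma 4.3 applies to $\pi_k$.

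REMARK 3. Three matters are left open. The bounds in Theorems 1.1(b) and 1.2(b) have the same order only for bounded index. When the index is comparable to $p$, as it is for spherically symmetric distributions, Theorem 1.1 gives nothing useful; we do not know whether $k=O(\sqrt p)$ always suffices. Next, we do not know whether one moving scatter diagram can replace the five in Theorem 1.4. Last, the uniformity in that theorem comes from compactness, and gives no rate.
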